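# A Short Convergence Proof for Regular Inference with Word Associated Subautomata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vázquez de Parga, García and Ruiz introduced the *WASRI* algorithms, which cover each positive example by a non deterministic automaton whose states are merged as far as the negative examples allow. They proved, by means of the universal automaton, that these algorithms identify the regular languages in the limit.

We give a self-contained proof that rests on two pigeonhole arguments and does not use the universal automaton. Provided that the positive words are scanned according to a fixed listing of the target, such as their order of arrival, the output eventually accepts exactly the target, whatever merges are chosen. If the choices also follow fixed rules that consult the sample through consistency tests, the output is eventually constant. These two conventions are implicit in the original statement, and we show that neither can be dropped.

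## 1 Introduction

State merging is a standard way to learn a regular language from positive and negative words. In [10], Vázquez de Parga, García and Ruiz applied it to one positive word at a time, obtaining a family of algorithms, *WASRI*, whose output is a non deterministic finite automaton (*NFA*). Their main result (Theorem 2 of [10]) is that every member of the family identifies the regular languages in the limit, in the sense of Gold [7].

The proof in [10] is structural. It introduces the universal automaton of the target and invokes Carrez's theorem [2] that every *NFA* accepting only target words maps into it. It then invokes [4] to make this map injective, and deduces that an irreducible automaton is isomorphic to a subautomaton of the universal one. Two more propositions collect the negative words that block wrong merges and the positive words whose subautomata cover the target. The closest later work, by García, Vázquez de Parga, Álvarez and Ruiz [5,6], treats a related merging method with a finite "universal sample". To our knowledge, it also relies on the universal automaton.

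We show that it is enough to count states. An irreducible automaton is small, and small automata distinguish only finitely many kinds of words. Once the sample holds a word of each kind, it cannot be told apart from the target. This one observation supplies both the positive and the negative examples. The proof builds no canonical automaton or embedding, never follows a sequence of merges, and uses no cited result.

The two ingredients are not new in themselves. That large *NFAs* have mergible states is due to Câmpeanu, Sântean and Yu [1], and the bound given by the universal automaton is studied in [4,9]. Our proof of Lemma 1 keeps the idea behind Carrez's map, which is to label a state by the residuals of the words that reach it. Words that small automata cannot separate are studied in [3,8]. What we contribute is the direct passage from these two facts to the theorem.

Section 2 fixes the notation and section 3 proves the two lemmas. Section 4 describes the family, makes its two implicit conventions precise, and proves the theorem. Section 5, which the proof does not use, shows why the conventions are needed, and section 6 concludes.

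## 2 Definitions and Notation

### 2.1 Finite Automata

Fix a finite alphabet $\Sigma$ and write $\lambda$ for the empty word. An *automaton* is an *NFA* $\mathcal A=(Q,\Sigma,\delta,I,F)$, with transitions $\delta\subseteq Q\times\Sigma\times Q$, initial states $I$ and final states $F$. Its language is $L(\mathcal A)$, and $L_r$ is the set of words that lead from $I$ to the state $r$. We say that $\mathcal A$ *covers* a language $X$ if $X\subseteq L(\mathcal A)$, and *avoids* $X$ if $X\cap L(\mathcal A)=\emptyset$. A finite collection of automata is regarded as their disjoint union, which accepts the union of their languages.

For states $p\ne q$, the automaton $merge(\mathcal A,p,q)$ is obtained by renaming $q$ as $p$ throughout $Q$, $\delta$, $I$ and $F$. Thus it accepts $w$ exactly when $w$ can be read in $\mathcal A$ along a walk from $I$ to $F$ that may, at any moment, *jump* between $p$ and $q$. In particular, merging never removes a word from the language.

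### 2.2 Grammatical Inference

A *complete presentation* of $L$ is an infinite sequence in which every word of $\Sigma^*$ occurs, marked according to whether it belongs to $L$. The *sample* at time $t$ is the pair $(D_+,D_-)$ of the sets of positive and negative words among the first $t$ entries. The output of an algorithm on this sample is denoted by $h_t$. The algorithm *identifies $L$ in the limit* if, on every complete presentation of $L$, the sequence $h_t$ is eventually constant and equal to an automaton for $L$.

## 3 Irreducible Automata and Twin Words

**Definition 1** ([10]). *An automaton $\mathcal A$ is irreducible in a language $X$ if $L(\mathcal A)\subseteq X$, but $L(merge(\mathcal A,p,q))\not\subseteq X$ for all states $p\neq q$.*

**Lemma 1.** *If $L$ is accepted by a complete deterministic automaton with $n$ states, then every automaton irreducible in $L$ has at most $2^n$ states.*

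*Proof.* Let $s(u)$ be the state that the deterministic automaton reaches on $u$. Let $\mathcal A$ be irreducible in $L$, and label each of its states $r$ with the set $S(r)=\{s(v):v\in L_r\}$. If $\mathcal A$ has more than $2^n$ states, then $S(p)=S(q)$ for some $p\ne q$.

Take a word $w$ accepted by $merge(\mathcal A,p,q)$ and follow its walk in $\mathcal A$. Whenever the walk is at $r$ after reading $u$, we have $s(u)\in S(r)$. This holds at the start, since $\lambda\in L_r$ for initial $r$. A jump preserves it, since $S(p)=S(q)$. A transition $(r,a,r')$ preserves it too: if $s(u)=s(v)$ with $v\in L_r$, then $s(ua)=s(va)$ with $va\in L_{r'}$.

The walk ends at a final state $r$, so $s(w)=s(v)$ for some $v\in L_r\subseteq L(\mathcal A)\subseteq L$. Hence $w\in L$. The merged automaton therefore accepts only words of $L$, contrary to irreducibility. ∎

**Definition 2.** *Two words are $k$-twins if they are accepted by exactly the same automata with at most $k$ states.*

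**Lemma 2.** *For every $k$, every language $X$ has a finite subset that contains a $k$-twin of each word of $X$.*

*Proof.* Up to the names of the states, there are finitely many automata with at most $k$ states. So being $k$-twins is an equivalence with finitely many classes. Take one word of $X$ from each class that meets $X$. ∎

## 4 Convergence of the Algorithms

### 4.1 The Family WASRI

Let $\mathcal A_x$ be the chain of $|x|+1$ states that accepts only the word $x$. Algorithm 1 restates the scheme of [10], including its optional final selection.

---

**Algorithm 1.** The *WASRI* scheme, on input $(D_+,D_-)$

1. Start with an empty collection $\mathcal C$.
2. Scan $D_+$. Skip the current word $x$ if $\mathcal C$ accepts it. Otherwise add to $\mathcal C$ one or more automata that are obtained from $\mathcal A_x$ by merges and are irreducible in $\Sigma^*-D_-$.
3. Output $\mathcal C$, or any subcollection of it that covers $D_+$.

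---

An automaton added for $x$ accepts $x$ and has at most $|x|+1$ states. The members of the family differ in the merges they choose, in how many automata they keep for a word, and in the selection of step 3.

The scheme as written in [10] does not say how its runs on successive samples are related. We make this explicit with two conventions.

**(O) Fixed order.** For the given presentation there is a listing $x_1,x_2,\dots$ of the target, the same at all times, such that $D_+$ is scanned by increasing index. The order of first arrival qualifies, and so does the order by length with ties broken alphabetically.

**(R) Fixed rules.** The choices are made by a deterministic procedure that sees only the current word, the collection built so far, and the answers to consistency tests. While treating $x$ in step 2, it may test whether an automaton with at most $|x|+1$ states avoids $D_-$. In step 3, it may test whether a subcollection covers $D_+$.

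**Theorem 1.** *Run any WASRI algorithm satisfying* (O) *on a complete presentation of a regular language $L$. There is a time $t_0$ such that $L(h_t)=L$ for all $t\ge t_0$, whatever choices are made in steps 2 and 3. If* (R) *also holds, then $h_t=h_{t_0}$ for all $t\geq t_0$. Hence, under* (O) *and* (R)*, every algorithm of the family identifies the regular languages in the limit.*

*Proof.* Let $n$ be the number of states of a complete deterministic automaton for $L$. By Lemma 2, some initial segment $M=\{x_1,\dots,x_m\}$ of the listing contains a $2^n$-twin of every word of $L$. Let $\ell$ bound the lengths of the words of $M$. By Lemma 2 again, some finite $N\subseteq\Sigma^*-L$ contains an $(\ell+1)$-twin of every word outside $L$. Let $t_0$ be a time at which all of $M\cup N$ has appeared. For $t\ge t_0$, the definition of twins gives:

1. An automaton with at most $\ell+1$ states avoids $D_-$ if and only if it accepts only words of $L$.
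2. A collection of automata with at most $2^n$ states each covers $L$ as soon as it covers $M$.

By (O), the scan begins with the words of $M$. An automaton added for one of them has at most $\ell+1$ states, and so does any merge of it. By (1) it is irreducible in $L$, so it accepts only words of $L$ and, by Lemma 1, has at most $2^n$ states. When $M$ has been scanned, $\mathcal C$ covers $M$, and so by (2) it accepts exactly $L$. All remaining words are therefore skipped. The subcollection chosen in step 3 covers $D_+\supseteq M$, so by (2) it too accepts exactly $L$.

Finally, (1) and (2) show that each test allowed by (R) has the same answer as it would with $(L,\Sigma^*-L)$ in place of $(D_+,D_-)$. These answers do not depend on $t$. Under (R), the algorithm thus makes the same choices, and gives the same output, for all $t\ge t_0$. ∎

An algorithm that satisfies only (O), for instance one that merges at random, can be stabilized in the usual way, by keeping the previous output as long as it agrees with the sample. A wrong output is eventually refuted, and any replacement made from time $t_0$ on is correct and is kept forever.

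### 4.2 WASRI1

The member *WASRI1* of [10] goes once through the pairs of states of $\mathcal A_x$ in a fixed order, and merges a pair whenever the result avoids $D_-$. One pass gives an irreducible automaton: any two surviving states were tried and refused, and later merges cannot remove the negative word that caused the refusal. At the end, the algorithm goes through $\mathcal C$ and deletes each automaton without which $D_+$ is still covered.

These rules satisfy (R). So by Theorem 1, *WASRI1* identifies the regular languages in the limit when it scans the positive words as in (O). The same holds if the states are tried in reverse order, or if both orders are tried and the smaller result is kept.

## 5 Two Examples

### 5.1 The Order Cannot Be Arbitrary

Let $L=(00)^*1$, and scan $D_+$ from the longest word to the shortest, which on this language is the dictionary order. Take any enumeration of $\{0,1\}^*$. Before each of its words, insert a positive word $0^m1$, where $m\ge2$ is even and exceeds the lengths of that word and of all earlier entries.

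At every time, the scan starts with a word $x=0^m1$ such that all words of $D_-$ are shorter than $m$. Merging the first two states of $\mathcal A_x$ gives the language $\{0^j1:j\ge m-1\}$. This language is disjoint from $D_-$ but contains $0^{m+1}1\notin L$, and further merges keep that word. An algorithm that always tries this merge first and deletes nothing in step 3 is therefore wrong at every time, even if it satisfies (R).

### 5.2 Arbitrary Choices Need Not Stabilize

Let $L=00^*$ over the alphabet $\{0\}$. Take a presentation without repetitions that begins with $00$ and $\lambda$, and scan in order of arrival. Merging the first two states of $\mathcal A_{00}$ gives an automaton with a loop on its initial state. Merging the last two gives one with a loop on its final state. Both accept $L$. For $t\ge 2$ both are irreducible in $\Sigma^*-D_-$, since the only remaining merge accepts $\lambda$.

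An algorithm that chooses between them by the parity of $|D_+|$ satisfies (O), but alternates forever between two non isomorphic automata. So (R) cannot be dropped from the second assertion of Theorem 1.

## 6 Conclusions

Under the conventions (O) and (R), the convergence of the *WASRI* family follows from two counts: an irreducible automaton has at most $2^n$ states, and automata of bounded size split the words into finitely many classes. The proof uses only that an automaton added for $x$ accepts $x$, has at most $|x|+1$ states, and is irreducible in $\Sigma^*-D_-$. It therefore applies unchanged to any other way of producing such automata. Like the proof in [10], it gives no polynomial bound on the amount of data needed.

## References

1. Câmpeanu, C., Sântean, N. and Yu, S. *Mergible states in large NFA*. Theoretical Computer Science 330(1), pp 23-34 (2005).
2. Carrez, C. *On the minimalization of non-deterministic automata*. Laboratoire de Calcul de la Faculté des Sciences de l'Université de Lille (1970).
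3. Demaine, E.D., Eisenstat, S., Shallit, J. and Wilson, D.A. *Remarks on separating words*. arXiv:1103.4513 (2011).
4. García, P. and Vázquez de Parga, M. *A note about mergible states in large NFA*. Bulletin of the EATCS 87, pp 181-184 (2005).
5. García, P., Vázquez de Parga, M., Álvarez, G.I. and Ruiz, J. *Universal automata and NFA learning*. Theoretical Computer Science 407, pp 192-202 (2008).
6. García, P., Vázquez de Parga, M., Álvarez, G.I. and Ruiz, J. *Learning regular languages using nondeterministic finite automata*. CIAA 2008, LNCS 5148 (2008).
7. Gold, E.M. *Language identification in the limit*. Information and Control 10, pp 447-474 (1967).
8. Goralčík, P. and Koubek, V. *On discerning words by automata*. ICALP 1986, LNCS 226, pp 116-122 (1986).
9. Grunsky, I., Kurganskyy, O. and Potapov, I. *On a maximal NFA without mergible states*. CSR 2006, LNCS 3967 (2006).
10. Vázquez de Parga, M., García, P. and Ruiz, J. *A family of algorithms for non deterministic regular languages inference*. CIAA 2006, LNCS 4094 (2006). doi:10.1007/11812128_25.
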